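# A Short Proof of Convergence for the Idealized Stochastic Polyak Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gower et al. (2025) proved that the idealized stochastic Polyak method SPS\* converges at the anytime rate $AD^2/T+\sqrt{BD^2/T}$, assuming convexity and a local bound on the expected squared gradient. We give a three-step proof of their theorem, with the same hypotheses and constants. The Polyak step satisfies the one-step inequality of SGD for all step sizes at once, so the step size in that inequality can be chosen after summing. The proof needs no auxiliary lemma, and every expectation is taken of an expression linear in the sampled loss and the squared gradient norm. The same argument recovers their last-iterate theorems for momentum. With a different averaging schedule, it also removes the logarithm from the smooth last-iterate rate.

## 1 Introduction

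We study the stochastic convex problem

$$
x_*\in\operatorname*{argmin}_{x\in\mathbb R^d}f(x),\qquad f(x):=\mathbb E_{\xi\sim\mathcal P}[f_\xi(x)]. \tag{1}
$$

Each $f_\xi:\mathbb R^d\to\mathbb R$ is convex, $f$ is finite, and a minimizer $x_*$ is fixed throughout. We write $g_\xi(x)$ for a subgradient of $f_\xi$ at $x$. The usual measurability conventions are in Appendix A.

The best constant step size for stochastic gradient descent (SGD) on (1) depends on the horizon and on unknown problem constants. The main theorem of Gower et al. (2025) says that a method which knows the values $f_\xi(x_*)$ matches the tuned rate at every horizon. This note shows that their theorem follows from the ordinary analysis of constant-step SGD and one comparison.

### 1.1 Stochastic Polyak Step Size

Fix $x_0\in\mathbb R^d$ and draw $\xi_0,\xi_1,\dots$ independently from $\mathcal P$. Put $f_t:=f_{\xi_t}$ and $g_t:=g_{\xi_t}(x_t)$. The SPS\* method is

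$$
x_{t+1}=x_t-\gamma_tg_t,\qquad \gamma_t:=\frac{(f_t(x_t)-f_t(x_*))_+}{\|g_t\|^2}, \tag{2}
$$

where $(z)_+:=\max\{z,0\}$ and $\gamma_t:=0$ when $g_t=0$. Let $D:=\|x_0-x_*\|$, and let $\mathbb B_D(x_*)$ be the closed ball of radius $D$ about $x_*$.

The obstacle in analysing (2) is that $\gamma_t$ depends on the current sample, so it cannot be pulled out of an expectation. The original proof substitutes the formula for $\gamma_t$ and then handles the resulting random ratio. We replace $\gamma_t$ by a deterministic number before taking any expectation. Table 1 shows what this saves.

**Table 1.** The two proofs of Theorem 2.1. Here $\psi(r)=r^2/(Ar+B)$, and lemma numbers refer to Gower et al. (2025).

| Stage | Gower et al. (2025) | This note |
|---|---|---|
| One iteration | Substitute $\gamma_t$ to get a ratio | Compare $\gamma_t$ with a free $\gamma$ |
| Expectation | Prove that $(a)_+^2/b$ is jointly convex (Lemma B.4), apply Jensen, treat $\mathbb E\Vert g_t\Vert^2=0$ separately | Linearity |
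| Sum over time | Prove that $\psi$ is convex and increasing (Lemma B.1), apply Jensen | Linearity |
| Final rate | Invert $\psi$ and bound the inverse | Insert one value of $\gamma$ |

### 1.2 Related Work and Contributions

**Polyak step size.** The deterministic rule is due to Polyak (1969). It is classical that the rule minimizes an upper bound on the next distance to a solution. Hazan and Kakade (2019) start from this fact to show that it adapts to several function classes.

**The stochastic Polyak step size.** Practical stochastic versions were proposed by Berrada et al. (2020) and Loizou et al. (2021). Garrigos et al. (2023) analysed (2) for Lipschitz losses, and for smooth losses under interpolation. Gower et al. (2025) then proved the general theorem treated here. They use the minimizing property to derive the step, and pass to the ratio to analyse it.

The closest alternative treatment we know is by Orabona and D'Orazio (2025). They interpret Polyak methods as gradient descent on a squared surrogate loss, develop a notion of local curvature for that surrogate, and recover the smooth corollary of Gower et al. Their Theorem 3 assumes that each sampled loss is Lipschitz or self-bounded, whereas Theorem 2.1 below only constrains an average.

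**Comparisons with SGD.** SGD-type inequalities are known for Polyak steps that are capped at a user-chosen value. See Asi and Duchi (2019), Orabona and D'Orazio (2025, Theorem 3), and Schaipp et al. (2026, Lemmas 3.2 and 4.1). In those results the SGD step size in the bound is the cap, so changing it changes the algorithm. Summing such an inequality and tuning its step size is textbook material (Garrigos and Gower, 2023). Absorbing part of the gradient term into the suboptimality is familiar from small-loss bounds (Srebro et al., 2010).

*Contributions.* We use the fact that a single run of (2) satisfies the SGD inequality for every step size. This gives a proof of the full theorem of Gower et al. without random ratios, surrogate losses or the Cauchy–Schwarz inequality, and with no quadratic inequality to solve. The theorem and its two corollaries are theirs. Our contribution is the proof in Appendix B.1.

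**Momentum.** Sebbouh et al. (2021) analysed momentum through iterate averaging, and weighted averaging of this kind appears in Cutkosky (2019). Gower et al. (2025) combined it with a Polyak step to obtain the IAM method. Oikonomou et al. (2025) extended that construction to Schedule-Free SGD.

*Contributions.* As a by-product, we obtain both last-iterate theorems for IAM from one statement. The standard device of linearly growing weights then gives a rate without a logarithm.

## 2 Stochastic Polyak Step Size

We first describe the idea. By convexity, a step of size $\gamma\ge0$ from $x_t$ along $-g_t$ changes the squared distance to $x_*$ by at most

$$
q_t(\gamma):=-2\gamma\big(f_t(x_t)-f_t(x_*)\big)+\gamma^2\|g_t\|^2. \tag{3}
$$

The Polyak step minimizes $q_t$. We never compute the minimum value, and keep only the inequality $q_t(\gamma_t)\le q_t(\gamma)$.

The number $\gamma$ does not appear in the algorithm. It may therefore depend on the horizon and on constants that the method does not know. This is why the resulting rate is both adaptive and anytime.

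### 2.1 Convergence Theory for Convex Problems

The following is Theorem 2.1 of Gower et al. (2025). Its complete proof is in Appendix B.1.

> **Theorem 2.1 (Convergence of SPS\*).** For problem (1), the iterates (2) satisfy $\|x_{t+1}-x_*\|^2\le\|x_t-x_*\|^2$ almost surely for all $t\ge 0$. Suppose further that, for some $A,B\ge0$ with $A+B\ne0$,
> $$
> \mathbb E_\xi\|g_\xi(x)\|^2\le A\big(f(x)-f(x_*)\big)+B\qquad\text{for all }x\in\mathbb B_D(x_*). \tag{4}
> $$
> Then for every $T\ge1$, the average $\bar x_T:=\frac1T\sum_{t=0}^{T-1}x_t$ satisfies
> $$
> \mathbb E[f(\bar x_T)-\inf f]\le\frac{D^2A}{T}+\sqrt{\frac{D^2B}{T}}. \tag{5}
> $$

Their non-smooth and smooth rates are the following special cases (Appendix B.2).

> **Corollary 2.2 (Non-smooth setting).** If $\mathbb E_\xi\|g_\xi(x)\|^2\le G^2$ on $\mathbb B_D(x_*)$ for some $G>0$, then
> $$
> \mathbb E[f(\bar x_T)-\inf f]\le \frac{GD}{\sqrt T}.
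> $$

> **Corollary 2.3 (Smooth setting).** Let $\Delta_*:=\inf f-\mathbb E_\xi[\inf f_\xi]$ be finite. If $\mathbb E_\xi\|g_\xi(x)\|^2\le2L\big(f(x)-\mathbb E_\xi[\inf f_\xi]\big)$ on $\mathbb B_D(x_*)$ for some $L>0$, then
> $$
> \mathbb E[f(\bar x_T)-\inf f]\le\frac{2LD^2}{T}+\frac{\sqrt{2L\Delta_*}\,D}{\sqrt T}.
> $$

## 3 Momentum and the Iterate Moving Average Method

The comparison also applies to IAM, whose step minimizes a quadratic of the same form. Given $\lambda_t\ge0$ and $z_{-1}=x_0$, this method sets

$$
\begin{gathered}
\eta_t=\frac{\big(f_t(x_t)-f_t(x_*)+\langle g_t,z_{t-1}-x_t\rangle\big)_+}{\|g_t\|^2},\\
z_t=z_{t-1}-\eta_tg_t,\qquad x_{t+1}=\frac{\lambda_{t+1}x_t+z_t}{1+\lambda_{t+1}},
\end{gathered} \tag{6}
$$

with $\eta_t:=0$ when $g_t=0$. Under (4), for $y\in\mathbb B_D(x_*)$ define the Bregman divergence

$$
B_f(x,y):=f(x)-f(y)-\langle\mathbb E_\xi[g_\xi(y)],x-y\rangle .
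$$

Averaging the subgradient inequality over $\xi$ shows that it is nonnegative.

### 3.1 Convergence Theorems

The two results below are proved in Appendix C.

> **Theorem 3.1 (Convergence of IAM).** Assume (4). Fix weights $w_t>0$, let $W_t:=w_0+\dots+w_t$ and $W_{-1}:=0$, and run (6) with $\lambda_t=W_{t-1}/w_t$. For $T\ge1$, put $P:=\sum_{t=0}^{T-1}w_t^2/W_t$ and $Q:=\sum_{t=0}^{T-1}w_t^2$. Then
> $$
> W_{T-1}\,\mathbb E[f(x_{T-1})-\inf f]+\sum_{t=1}^{T-1}W_{t-1}\,\mathbb E[B_f(x_{t-1},x_t)]\le APD^2+D\sqrt{BQ}.
> $$

> **Corollary 3.2 (Two schedules).** Assume (4) and let $T\ge1$. If $\lambda_t=t$, then
> $$
> \mathbb E[f(x_{T-1})-\inf f]+\frac1T\sum_{t=1}^{T-1}t\,\mathbb E[B_f(x_{t-1},x_t)]\le\frac{AD^2(1+\log T)}{T}+D\sqrt{\frac BT}.
> $$
> If $\lambda_t=t/2$, then
> $$
> \mathbb E[f(x_{T-1})-\inf f]\le\frac{4AD^2}{T+1}+2D\sqrt{\frac{B}{3T}}.
> $$

With $(A,B)=(0,G^2)$ and $(A,B)=(2L,2L\Delta_*)$, the first bound gives the non-smooth and smooth IAM theorems of Gower et al. (2025). The second shows that halving their parameter $\lambda_t$ removes the logarithm, at the cost of larger numerical constants.

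## 4 Limitations

The argument concerns the idealized method only. If $f_t(x_*)$ is replaced by an estimate, the step need not minimize (3) and the comparison can fail. We do not revisit the strongly convex result of Gower et al., or decide whether the logarithm is necessary when $\lambda_t=t$. Our comparison with Orabona and D'Orazio (2025) rests on the main text of their paper and does not cover its appendices.

## A Details on the Hypotheses

We take $f_\xi(x)$ and $g_\xi(x)$ to be jointly measurable in $(\xi,x)$, so that the iterates are random variables.

Under (4), every expectation below is finite once the iterates are known to lie in $\mathbb B_D(x_*)$. Indeed, the finite convex function $f$ is bounded on this ball, and hence so is $\mathbb E_\xi\|g_\xi(x)\|^2$. On the same ball, the subgradient inequalities at $x$ and $x_*$ give

$$
|f_\xi(x)-f_\xi(x_*)|\le D\big(\|g_\xi(x)\|+\|g_\xi(x_*)\|\big).
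$$

## B Proofs for SPS\*

### B.1 Proof of Theorem 2.1

**Step 1: compare.** Convexity gives $f_t(x_t)-f_t(x_*)\le\langle g_t,x_t-x_*\rangle$.

The step $\gamma_t$ minimizes the function $q_t$ in (3) over $[0,\infty)$. For $g_t\ne0$, it is the vertex of the parabola, clipped at zero. For $g_t=0$, the convexity inequality makes $q_t$ nondecreasing, so $\gamma_t=0$ is a minimizer. Hence, for every $\gamma\ge0$,

$$
\begin{aligned}
\|x_{t+1}-x_*\|^2-\|x_t-x_*\|^2
&=-2\gamma_t\langle g_t,x_t-x_*\rangle+\gamma_t^2\|g_t\|^2\\
&\le q_t(\gamma_t)\\
&\le-2\gamma\big(f_t(x_t)-f_t(x_*)\big)+\gamma^2\|g_t\|^2 .
\end{aligned} \tag{7}
$$

Taking $\gamma=0$ proves monotonicity. In particular, every $x_t$ lies in $\mathbb B_D(x_*)$.

**Step 2: sum.** Let $r_t:=\mathbb E[f(x_t)-f(x_*)]$ and $R:=\sum_{t=0}^{T-1}r_t$. Since $\xi_t$ is independent of $x_t$, we have $\mathbb E[f_t(x_t)-f_t(x_*)]=r_t$, and (4) gives $\mathbb E\|g_t\|^2\le Ar_t+B$.

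Take expectations in (7) with a deterministic $\gamma\ge0$ and sum over $t<T$. The left side telescopes to at least $-D^2$, so

$$
(2-\gamma A)\,\gamma R\le D^2+\gamma^2BT. \tag{8}
$$

**Step 3: choose $\gamma$.** If $D=0$, every iterate equals $x_*$ and (5) holds. Otherwise take

$$
\gamma:=\frac1{A+\sqrt{BT}/D},\qquad \theta:=1-\gamma A=\frac{\gamma\sqrt{BT}}{D}\in[0,1].
$$

Then (8) reads

$$
(1+\theta)\,\gamma R\le(1+\theta^2)D^2 .
$$

As $\theta^2\le\theta$, we get $R\le D^2/\gamma=AD^2+D\sqrt{BT}$. Convexity of $f$ gives $\mathbb E[f(\bar x_T)-\inf f]\le R/T$, which proves (5). $\qquad\blacksquare$

**Remark B.1.** Inequality (8) also contains the slightly sharper intermediate bound of the original proof. If $R>0$, then $D>0$, and the choice $\gamma=D^2/R$ gives $R^2\le D^2(AR+BT)$. In the notation of Table 1, this is $\psi(R/T)\le D^2/T$.

### B.2 Proof of Corollaries 2.2 and 2.3

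The hypotheses are exactly (4) with $(A,B)=(0,G^2)$ and $(A,B)=(2L,2L\Delta_*)$, respectively. Insert these values into (5). $\qquad\blacksquare$

## C Proofs for IAM

### C.1 Proof of Theorem 3.1

**Step 1: compare.** Let $a_t:=f_t(x_t)-f_t(x_*)+\langle g_t,z_{t-1}-x_t\rangle$. Convexity gives $a_t\le\langle g_t,z_{t-1}-x_*\rangle$. As in Appendix B.1, $\eta_t$ minimizes $\eta\mapsto-2\eta a_t+\eta^2\|g_t\|^2$ over $[0,\infty)$. Comparing with $\eta=\gamma w_t$, where $\gamma\ge0$, yields

$$
\|z_t-x_*\|^2-\|z_{t-1}-x_*\|^2\le-2\gamma w_ta_t+\gamma^2w_t^2\|g_t\|^2. \tag{9}
$$

Taking $\gamma=0$ shows that every $z_t$ lies in $\mathbb B_D(x_*)$. By induction so does every $x_t$, because $x_{t+1}$ is a convex combination of $x_t$ and $z_t$.

**Step 2: sum.** Set $x_{-1}:=x_0$, $r_t:=\mathbb E[f(x_t)-f(x_*)]$ and $b_t:=\mathbb E[B_f(x_{t-1},x_t)]\ge0$. By (6), we have $z_{t-1}-x_t=\lambda_t(x_t-x_{t-1})$. Since $\xi_t$ is independent of $(x_{t-1},x_t)$,

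$$
\mathbb E[a_t]=r_t+\lambda_t(r_t-r_{t-1}+b_t).
$$

Multiplying by $w_t$ gives $w_t\mathbb E[a_t]=W_tr_t-W_{t-1}r_{t-1}+W_{t-1}b_t$. Therefore

$$
U_k:=\sum_{t=0}^kw_t\,\mathbb E[a_t]=W_kr_k+\sum_{t=1}^kW_{t-1}b_t\;\ge\;W_kr_k\;\ge\;0 .
$$

Let $R:=\max_{0\le k<T}U_k$, so that $r_t\le R/W_t$ for $t<T$. Take expectations in (9), use (4), and sum up to an index attaining this maximum. We obtain

$$
2\gamma R\le D^2+\gamma^2\sum_{t=0}^{T-1}w_t^2(Ar_t+B)\le D^2+\gamma^2(APR+BQ).
$$

**Step 3: choose $\gamma$.** This is (8) with $AP$ in place of $A$ and $BQ$ in place of $BT$. Step 3 of Appendix B.1 gives $R\le APD^2+D\sqrt{BQ}$. The theorem follows from $U_{T-1}\le R$. $\qquad\blacksquare$

### C.2 Proof of Corollary 3.2

For $w_t=1$ we have $W_t=t+1$, $\lambda_t=t$, $P\le1+\log T$ and $Q=T$.

For $w_t=t+1$ we have $W_t=(t+1)(t+2)/2$ and $\lambda_t=t/2$, together with

$$
P=\sum_{t=0}^{T-1}\frac{2(t+1)}{t+2}\le2T,\qquad Q=\frac{T(T+1)(2T+1)}6\le\frac{T(T+1)^2}3 .
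$$

In each case, divide the bound of Theorem 3.1 by $W_{T-1}$. In the second case, also drop the nonnegative Bregman terms. $\qquad\blacksquare$
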